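# A Gap Theorem for Revisions in the Inductive Synthesis of Recursive Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kimura, Togashi and Shiratori synthesize a recursive process in the limit from μ-calculus facts, one of which describes the target completely by greatest fixed points. We ask how often a synthesizer must revise its output when the facts have no greatest fixed points and the target is a finite-state model of a known μ-calculus formula. If the synthesizer may postpone its guesses, the optimal number of revisions is either finite and at most exponential in the formula, or not bounded by any ordinal. For guarded formulae, distinguishing the two cases is EXPTIME-complete, and comparing the optimal number with a binary integer is 2EXPTIME-complete.

**Keywords:** Process Synthesis, Inductive Inference, Mind Changes, CCS, μ-calculus

## 1 Introduction

This paper determines how many wrong guesses a specification forces on an inductive synthesizer. The convergence argument of [9] uses the characteristic formula of the target, which eventually occurs among the facts. A synthesizer that waits for this fact never guesses wrongly. For a process with a loop, however, no finite-depth observation establishes such a fact.

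We therefore separate two kinds of information. An arbitrary μ-calculus formula $f$ is given in advance as a specification. The subsequent facts may contain least fixed points but no greatest ones. For finite-state targets, up to strong equivalence, we prove the following.

- The optimal bound on revisions is a natural number, or no ordinal bound exists (Theorem 8). The natural number is subject to a sharp bound of Sperner type (Theorem 16). The gap comes from nondeterministic choice and fails for deterministic targets (Example 9).
- A synthesizer that must always output a consistent process has an ordinal bound exactly when $f$ has finitely many models (Theorem 10).
- For guarded $f$, the existence of a bound is EXPTIME-complete, and comparing the optimal bound with a binary integer is 2EXPTIME-complete (Theorems 14 and 17). When a bound exists, a computable synthesizer attains it.

Let $\mathcal A$ be a finite nonempty alphabet. A *process* is a closed guarded term built from $\mathbf 0$, prefixing, $+$ and recursion. Strongly equivalent processes are regarded as equal, so the set $\mathcal P$ of processes consists of the finite-state behaviours. The *moves* of $p$ are
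$$\mathrm{mv}(p)=\{(a,p')\mid p\xrightarrow{a}p'\}.$$
The map $\mathrm{mv}$ is a bijection from $\mathcal P$ onto the finite subsets of $\mathcal A\times\mathcal P$, and $\mathrm{mv}(p+q)=\mathrm{mv}(p)\cup\mathrm{mv}(q)$.

Formulae are closed μ-calculus formulae over $\mathcal A$. We take them to be guarded, which loses no expressive power [10]. We write $[\![f]\!]$ for the set of processes satisfying $f$. In complexity statements the alphabet is part of the input, and its size is included in $|f|$.

The relation $p\sim_0q$ always holds. We have $p\sim_{k+1}q$ if each move of either process is matched by a move of the other with the same action and a $\sim_k$-related target. Summation preserves $\sim_k$.

**Proposition 1** [8, 9]

(i) *$p=q$ iff $p\sim_kq$ for all $k$.*

(ii) *A formula without fixed points and of modal depth $k$ is invariant under $\sim_k$. For all $p$ and $k$, some formula $\chi_p^k$ without fixed points defines $\{q\mid q\sim_kp\}$.*

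(iii) *From $p$ one can compute a formula $\chi_p$ with $[\![\chi_p]\!]=\{p\}$.* □

**Proposition 2** [5, 6, 13] *Every satisfiable formula has a model in $\mathcal P$. Satisfiability is EXPTIME-hard, and it is decidable in time $2^{n^{O(1)}}$, where $n$ is the size of the Fischer–Ladner closure plus $|\mathcal A|$.* □

The $\sim_k$-classes form a basis of a metrizable topology on $\mathcal P$. For $Y\subseteq\mathcal P$, let $B_kY$ be the set of processes $\sim_k$-related to a member of $Y$. The closure of $Y$ is $\mathrm{cl}\,Y=\bigcap_kB_kY$. Let $D(Y)$ be the set of $p$ with $p\in\mathrm{cl}(Y\setminus\{p\})$. The operator $D$ commutes with finite unions, and $D(D(Y))\subseteq D(Y)$. The set $Y$ is *discrete* if $Y\cap D(Y)=\emptyset$.

Put $X^{(0)}=X$ and $X^{(r+1)}=X\cap D(X^{(r)})$. Thus $X^{(r+1)}$ results from $X^{(r)}$ by deleting its isolated points. If some $X^{(r)}$ is empty, let $\rho(X)$ be the largest $r$ with $X^{(r)}\ne\emptyset$, where $\rho(\emptyset)=-1$. For open $U$ we have $(X\cap U)^{(r)}=X^{(r)}\cap U$.

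## 2 Synthesis algorithm

The synthesizer knows a set $X$ containing the target. It reads facts one at a time and outputs either a process or the symbol "?".

**Definition 3** *An* observation *is a formula in negation normal form without $\nu$. An* enumeration for $p$ *lists, in any order, exactly the observations true of $p$. A finite sequence of observations is* possible *if some member of $X$ satisfies all of it.*

*A* synthesizer for $X$ *maps possible sequences to $\mathcal P\cup\{?\}$ so that, on every enumeration for every $p\in X$, its output is eventually always $p$. It makes a* revision *when it outputs a process different from the last process it output.*

*An ordinal $\alpha$ is a* bound *for the synthesizer if ordinals $\le\alpha$ can be assigned to the possible sequences so that they never increase under extension and decrease at each revision. The least bound of any synthesizer for $X$ is $\mathrm{mc}(X)$. If there is none, $\mathrm{mc}(X)=\infty$. We write $\mathrm{mc}(f)$ for $\mathrm{mc}([\![f]\!])$.* □

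A finite bound $r$ simply means at most $r$ revisions. The bound $\omega$ allows the synthesizer to announce a finite bound after reading some facts.

Ordinal bounds are due to Freivalds and Smith [7], and the transfinite ones occur for natural language classes [2]. Luo and Schulte [11] characterized them by accumulation order. Algorithm 1 and Lemma 5 below adapt their method. What is new here is which orders occur for process specifications, and how to compute them.

The closest automata-theoretic work is that of Bojańczyk, Cavallari, Place and Skrzypczak [3], who decide low Wadge levels of regular languages of binary trees. The sets $Z(w)$ below correspond to their topological game, refined by types. Niwiński [12] computes the cardinality of a regular tree language, without identifying bisimilar trees. Achilleos [1] determines the complexity of deciding whether a modal formula has at most one model up to bisimilarity.

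**Lemma 4** *Every observation defines an open set.*

**Proof.** Suppose that $p\models h$ and that $n$ processes are reachable from $p$. Replace each subformula $\mu x.g$, innermost first, by its $n$-fold unfolding from $\mathbf{ff}$. The result is true of $p$, implies $h$ by monotonicity, and has no fixed points. Now apply Proposition 1(ii). □

**Algorithm 1 (Synthesis algorithm)**

**Input:** *An enumeration $h_1,h_2,\dots$ for a member of $X$, where $\rho(X)$ is defined.*

**Output:** *A sequence of processes and question marks.*

**Method:** *Fix an effective list $p_1,p_2,\dots$ of $\mathcal P$. At step $n$ put $X_n=X\cap[\![h_1\wedge\dots\wedge h_n]\!]$. Output the first $p\in\{p_1,\dots,p_n\}$ with $\rho(X_n\setminus\{p\})<\rho(X_n)$, or "?" if there is none.* □

Theorem 14 will make this test effective for $X=[\![f]\!]$.

**Lemma 5**

(i) *If $X^{(r)}\ne\emptyset$, then $\mathrm{mc}(X)\ge r$.*

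(ii) *If $X$ has a nonempty subset without isolated points, then $\mathrm{mc}(X)=\infty$.*

(iii) *If $X\neq\emptyset$ and $\rho(X)$ is defined, then $\mathrm{mc}(X)=\rho(X)$, and Algorithm 1 attains this bound.*

**Proof.** (i) Suppose that $p\in X^{(j)}$ satisfies the observations read so far. Continue along an enumeration for $p$ until the synthesizer outputs $p$. If $j>0$, Lemma 4 gives $q\in X^{(j-1)}\setminus\{p\}$ satisfying everything read. Repeat with $q$. Starting at $j=r$, this forces $r$ revisions.

(ii) Inside the given subset the same construction continues forever. A bound would yield an infinite descending sequence of ordinals.

(iii) Both $X_n$ and $X_n\setminus\{p\}$ are open in $X$. Hence $p$ passes the test iff $X^{(r)}\cap X_n=\{p\}$ for $r=\rho(X_n)$. The sets $X_n$ decrease, so $\rho(X_n)$ must drop between two different process outputs. There are therefore at most $\rho(X)$ revisions.

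Let the target $p$ lie in $X^{(j)}\setminus X^{(j+1)}$. For some $k$ we have $X^{(j)}\cap[\![\chi^k_p]\!]=\{p\}$. Once $\chi_p^k$ has been read, $p$ and only $p$ passes the test. So the algorithm converges, and (i) shows that it is optimal. □

The gap theorem needs only one property of specifications.

**Definition 6** *A set $X$ has* width $m$ *if there are $U_1,\dots,U_m\subseteq\mathcal A\times\mathcal P$ such that membership of $p$ in $X$ depends only on its* type
$$\tau(p)=\{j\mid \mathrm{mv}(p)\cap U_j\ne\emptyset\}.$$
*We put $P_t=\tau^{-1}(t)$ and $F=\{\tau(p)\mid p\in X\}$.* □

Thus $X=\bigcup_{t\in F}P_t$ and $\tau(p+q)=\tau(p)\cup\tau(q)$.

For a formula $f$, let $\Phi$ consist of the formulae $\langle a\rangle g$ in its closure, with boxes expressed by negated diamonds. By unfolding guarded fixed points, every formula of the closure is equivalent to a Boolean combination of members of $\Phi$. Taking the sets $\{a\}\times[\![g]\!]$ shows that $[\![f]\!]$ has width $|\Phi|\le|f|$.

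**Lemma 7** *If $P_t\cap D(P_s)\ne\emptyset$, then $P_{t\cup s}$ has a nonempty subset without isolated points.*

**Proof.** Take $p\in P_t$ and $q_k\in P_s\setminus\{p\}$ with $q_k\sim_kp$. Each process occurs only finitely often among the $q_k$. Put
$$K=\{p+q_{k_1}+\dots+q_{k_j}\mid j\ge1\}\subseteq P_{t\cup s}.$$
For $v\in K$ we have $v+q_k\in K$ and $v+q_k\sim_kv+p=v$. If $v+q_k=v$, then $\mathrm{mv}(q_k)\subseteq\mathrm{mv}(v)$. Only finitely many processes have this property, so $v+q_k\ne v$ for all large $k$. Hence $v$ is not isolated in $K$. □

For nonempty words of types, define
$$Z(t)=P_t,\qquad Z(tw)=P_t\cap\mathrm{cl}\,Z(w).$$

**Theorem 8** *Let $X$ have width $m$.*

(i) *If $P_t$ is not discrete for some $t\in F$, then $\mathrm{mc}(X)=\infty$.*

(ii) *Otherwise $\mathrm{mc}(X)<\binom m{\lfloor m/2\rfloor}$, and $X^{(r)}$ is the union of the sets $Z(w)$ over the repetition-free words $w\in F^{r+1}$.*

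*In particular, for every formula $f$, either $\mathrm{mc}(f)<2^{|f|}$ or $\mathrm{mc}(f)=\infty$.*

**Proof.** (i) Apply Lemma 7 with $s=t$, and then Lemma 5(ii).

(ii) Define $Z'$ like $Z$, with $D$ in place of $\mathrm{cl}$. Since $D$ commutes with finite unions, induction gives
$$X^{(r)}=\bigcup_{w\in F^{r+1}}Z'(w).$$
Suppose that $Z'(t_0\cdots t_r)\ne\emptyset$ with all $t_i\in F$, and let $i<j$. From $D(D(Y))\subseteq D(Y)$ we obtain
$$\emptyset\ne Z'(t_i\cdots t_r)\subseteq P_{t_i}\cap D(P_{t_j}).$$
If $t_i$ and $t_j$ were comparable under inclusion, their union would belong to $F$, and Lemma 7 would contradict discreteness. So $t_0,\dots,t_r$ are distinct and form an antichain of subsets of $\{1,\dots,m\}$. Sperner's theorem gives $r+1\le\binom m{\lfloor m/2\rfloor}$, and Lemma 5(iii) gives the bound.

For repetition-free $w$ we have $Z'(w)=Z(w)$, because different sets $P_t$ are disjoint. □

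**Example 9** Let $\mathcal A=\{a,b\}$ and
$$f=\mu x.\bigl([a]x\wedge[b]\,\nu y.([a]\mathbf{ff}\wedge[b]y)\bigr).$$
A *deterministic* model of $f$ consists of a path of $\ell$ $a$-moves, each of whose $\ell+1$ states starts a finite or infinite string of $b$-moves. The models with a given $\ell$ are singled out by $\langle a\rangle^\ell[a]\mathbf{ff}$. They form a copy of the space $(\omega+1)^{\ell+1}$, for which $\rho=\ell+1$.

By Lemma 5, the deterministic models have no finite bound. They have the bound $\omega$: wait until $\ell$ is known and then run Algorithm 1. So their optimal bound is exactly $\omega$.

On the other hand, $[\![f]\!]$ is a single set $P_\emptyset$ of width 1, since $f$ only forbids certain moves. It contains $b^\omega=\mathbf{rec}\,c.b.c$ and the processes $b^\omega+b^k.\mathbf 0$ for $k\geq1$, which converge to $b^\omega$. Hence $\mathrm{mc}(f)=\infty$. □

The algorithm of [9] never outputs "?". Call a synthesizer *eager* if its output on each possible sequence is a member of $X$ satisfying that sequence.

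**Theorem 10** *Let $X\ne\emptyset$ have finite width. If $X$ has $N<\infty$ members, the optimal bound of an eager synthesizer is $N-1$. If $X$ is infinite, no eager synthesizer has an ordinal bound.*

**Proof.** Let $X$ be finite. Keeping each output until it is refuted costs at most $N-1$ revisions. Conversely, choose $k$ such that $\sim_k$ separates the members of $X$. While two candidates remain, answer the current output $p$ by $\neg\chi^k_p$. This eliminates only $p$, so it forces $N-1$ revisions.

Let $X$ be infinite. We show that a formula without fixed points splits $X$ into two infinite sets.

Choose $t\in F$ with $P_t$ infinite, and fix $p\in P_t$. The members of $P_t$ use infinitely many moves altogether. So for some action $a$ the set
$$V=\{u\mid\tau(a.u)\subseteq t,\ (a,u)\notin\mathrm{mv}(p)\}$$
is infinite. Take distinct $u,u'\in V$. Choose $k$ such that $\sim_k$ separates $u$, $u'$ and the $a$-successors of $p$ from one another.

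After exchanging $u$ and $u'$ if necessary, infinitely many $v\in V$ satisfy $v\not\sim_ku$. For these $v$, both $p+a.v$ and $p+a.u+a.v$ lie in $P_t$. The formula $\langle a\rangle\chi_u^k$ is false of the first and true of the second. This is the required splitting.

Both halves have finite width. Present the observation that selects a half not containing the current output, and repeat inside that half. Every sequence so obtained is possible, and every step forces a revision. □

## 3 Decision algorithm

Fix $f$, let $X=[\![f]\!]$, and regard types as subsets of $\Phi$. Let $T$ be the set of types of processes. Let $\theta_t$ be the conjunction of the members of $t$ and the negations of the other members of $\Phi$.

The type of $u$ determines the truth of all closure formulae at $u$. So $a\cdot s=\tau(a.u)$ is independent of the choice of $u\in P_s$, and
$$\tau(p)=\bigcup_{(a,p')\in\mathrm{mv}(p)}a\cdot\tau(p').\tag{1}$$

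The *type graph* has vertex set $T$ and an edge $t\xrightarrow as$ whenever $a\cdot s\subseteq t$. Let $R$ be the set of types reachable from $F$, including those in $F$. By Proposition 2, all these data are computable in exponential time.

Equation (1) justifies two operations.

- *Addition.* If $p\in P_t$, $t\xrightarrow as$ and $u\in P_s$, then $p+a.u\in P_t$.
- *Replacement.* Replace a move $(a,u)$ of $p$ by $(a,u')$, where $u'\ne u$ and $\tau(u')=\tau(u)$. The result has the type of $p$. It differs from $p$, since it lacks the move $(a,u)$. It is $\sim_{k+1}$-related to $p$ if $u'\sim_ku$.

A type $t$ is *rigid* if $P_t$ is a singleton. An edge leaving $t$ is *redundant* if the sets $a\cdot s$ of the other edges leaving $t$ have union $t$.

**Lemma 11**

(i) *Successors of a rigid type are rigid.*

(ii) *A type $t$ is rigid iff no type reachable from $t$, including $t$, has a redundant edge.*

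(iii) *$X$ is finite iff $R$ contains no cycle of non-rigid types.*

**Proof.** (i) If $t\xrightarrow as$ and $s$ is not rigid, an addition followed by a replacement gives two members of $P_t$.

(ii) A process with exactly one move along each edge leaving $s$ has type $s$. Omitting a redundant edge gives a second process of that type. With (i), this proves one direction. Conversely, if no reachable edge is redundant, then by (1) every process of a reachable type has a move along every edge of its type. Equality of types is then a bisimulation on these processes.

(iii) Let $t\xrightarrow as$ and $p\in P_t$. Delete the $a$-moves of $p$ into $P_s$, and add $a$-moves to an arbitrary nonempty finite subset of $P_s$. The result has type $t$. Hence $P_t$ is infinite if $P_s$ is, and $|P_t|\ge2^N-1>N$ if $|P_s|=N\ge2$.

It follows that the types on a non-rigid cycle have infinitely many members, and this propagates back to $F$. If $R$ has no such cycle, induction over its acyclic non-rigid part shows that $P_t$ is finite for all $t\in R$. □

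**Lemma 12** *All $P_t$ with $t\in F$ are discrete iff the following conditions hold.*

(C1) *No process whose type is non-rigid and in $R$ lies on a cycle of transitions.*

(C2) *If $t\in R$, $t\xrightarrow as$, $t\xrightarrow as'$ and $s\ne s'$, then $Z(ss')=\emptyset$.*

**Proof.** Suppose that $t\xrightarrow as$ and $t\xrightarrow as'$, and that $u\in P_s$ is the limit of processes $u_k\in P_{s'}\setminus\{u\}$. Take $p\in P_t$ and put $v=p+a.u$. The processes $v+a.u_k$ lie in $P_t$, converge to $v$, and differ from $v$ for large $k$. So $P_t$ is not discrete.

Assume that $P_t$ is discrete for all $t\in F$. The case $s=s'$ of this argument extends discreteness to all $t\in R$. The case $s\ne s'$ then gives (C2).

For (C1), suppose that $p$ has a non-rigid type $t\in R$ and lies on a cycle. Choose $q\in P_t\setminus\{p\}$. Follow the cycle $k$ times, put $q$ in place of the final occurrence of $p$, and perform replacements backwards along this path. The result lies in $P_t\setminus\{p\}$ and is $\sim_k$-related to $p$. As $k$ is arbitrary, this contradicts discreteness.

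Conversely, assume (C1). A process with type in $R$ then has a well-defined *height*. This is $0$ if its type is rigid, and otherwise one more than the maximum height of its successors, with $\max\emptyset=0$.

Assume also (C2). We show by induction on height that such a process $p$ is isolated in $P_t$, where $t=\tau(p)$. This is clear if $t$ is rigid.

Otherwise, choose $k$ so large that, for every move $(a,p')$ of $p$ and every edge $t\xrightarrow as$, no member of $P_s\setminus\{p'\}$ is $\sim_k$-related to $p'$. The induction hypothesis provides this for $s=\tau(p')$, and (C2) provides it for the other $s$. Every $q\in P_t$ with $q\sim_{k+1}p$ now has the same moves as $p$, so $q=p$. □

It remains to test the sets $Z(w)$ for emptiness. For words $w=t_0\cdots t_{n-1}$ and $w'=t'_0\cdots t'_{n-1}$, write $w\xrightarrow aw'$ if $t_i\xrightarrow at_i'$ for all $i$. Given a family $Y=(Y_w)_{w\in T^n}$ of sets of processes, let $\Gamma(Y)_w$ consist of the $p$ with the following properties.

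(G1) For every move $(a,p')$ of $p$ there is an edge $w\xrightarrow aw'$ with $p'\in Y_{w'}$.

(G2) For all $i<n$ and $\varphi\in t_i$ there are a move $(a,p')$ of $p$ and an edge $w\xrightarrow aw'$ with $p'\in Y_{w'}$ and $\varphi\in a\cdot t'_i$.

We apply $B_k$ and $\mathrm{cl}$ to families componentwise.

**Lemma 13** *$B_{k+1}\Gamma(Y)=\Gamma(B_kY)$ for every family $Y$, and $Z=\Gamma(Z)$ for words of every length.*

**Proof.** If $p\sim_{k+1}q\in\Gamma(Y)_w$, matching the moves of $p$ and $q$ shows that $p\in\Gamma(B_kY)_w$.

Conversely, let $p\in\Gamma(B_kY)_w$. For each move $(a,p')$ and each edge $w\xrightarrow aw'$ with $p'\in B_kY_{w'}$, choose $u\in Y_{w'}$ with $u\sim_kp'$. The sum of all these terms $a.u$ lies in $\Gamma(Y)_w$. By (G1), it is $\sim_{k+1}$-related to $p$. This proves the first identity.

For a fixed $p$, conditions (G1) and (G2) involve only finitely many memberships. Intersecting the first identity over $k$ therefore gives $\mathrm{cl}\,\Gamma(Y)=\Gamma(\mathrm{cl}\,Y)$.

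For words of length one, $Z=\Gamma(Z)$ is equation (1). By induction on the length,
$$Z(tv)=P_t\cap\mathrm{cl}\,\Gamma(Z)_v=P_t\cap\Gamma(\mathrm{cl}\,Z)_v.$$
Let $p$ belong to the last set. Each witness $p'\in\mathrm{cl}\,Z(v')$ lies in $Z(\tau(p')v')$, and $t\xrightarrow a\tau(p')$ for the corresponding action $a$. Together with (1), this gives $p\in\Gamma(Z)_{tv}$.

Conversely, let $p\in\Gamma(Z)_{tv}$. The conditions on the first position give $\tau(p)=t$, and those on the other positions give $p\in\Gamma(\mathrm{cl}\,Z)_v$. □

Let $Q$ be the set of processes whose types are rigid and in $R$. By Lemma 11(i), $Q$ is closed under moves. By addition, its transitions are exactly the edges between the corresponding types.

**Algorithm 2 (Decision algorithm)**

**Input:** *A formula $f$ and a natural number $r$.*

**Output:** *Whether $\mathrm{mc}(f)=\infty$ and, if not, whether $\mathrm{mc}(f)>r$.*

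**Method:**

1. *Compute the type graph, $F$, $R$ and the rigid types.*
2. *Write $\Diamond g$ for $\bigvee_a\langle a\rangle g$. Output $\infty$ if $\nu x.(\theta_t\wedge\Diamond\mu y.(x\vee\Diamond y))$ is satisfiable for some non-rigid $t\in R$.*
3. *Put $W_1=R$. For $n=2,\dots,\max(2,\min(r+2,|F|))$, compute $W_n\subseteq R^n$ as follows.*

   (a) *Start with $E=Q\times W_{n-1}$, read as a family of subsets of $Q$ indexed by $R^{n-1}$. Replace $E$ by $\{(p,v)\in Q\times R^{n-1}\mid p\in\Gamma(E)_v\}$ until it is stable.*

   (b) *Put $\tau(p)v$ into $W_n$ for every $(p,v)\in E$.*

   (c) *Close $W_n$ under this rule: add $w=t_0\cdots t_{n-1}\in R^n$ if, for all $i$ and $\varphi\in t_i$, some edge $w\xrightarrow aw'$ has $w'\in W_n$ and $\varphi\in a\cdot t_i'$.*
4. *Output $\infty$ if $W_2$ contains $ss'$, where $s\ne s'$ are targets of edges with the same source in $R$ and the same action.*
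5. *Report $\mathrm{mc}(f)>r$ iff $r+2\le|F|$ and $W_{r+2}$ contains a repetition-free word over $F$.* □

**Theorem 14** *Algorithm 2 is correct and, for a polynomial $\pi$, runs in time $2^{\pi(|f|)\cdot\min(r+2,\,2^{|f|})}$, apart from reading $r$. Consequently:*

(i) *Finiteness of $[\![f]\!]$ and finiteness of $\mathrm{mc}(f)$ are decidable in exponential time.*

(ii) *$\mathrm{mc}(f)\le r$ is decidable in exponential time for unary $r$, and $\mathrm{mc}(f)$ is computable in doubly exponential time.*

(iii) *If $[\![f]\!]\neq\emptyset$ and $\mathrm{mc}(f)$ is finite, Algorithm 1 is a computable optimal synthesizer for $[\![f]\!]$.*

**Proof.** The formula in step 2 says that some path starts in type $t$ and visits that type infinitely often. By the finite model property, it is satisfiable iff a process of type $t$ lies on a cycle. So step 2 tests (C1).

Assume (C1). We prove by induction on $n$ that
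$$W_n=\{w\in R^n\mid Z(w)\ne\emptyset\}.$$
The case $n=1$ is clear.

By the induction hypothesis, step 3(a) starts with the restriction of $B_0Z$ to $Q$. By Lemma 13, after $k$ rounds it holds the restriction of $B_kZ$. This sequence decreases, and its stable value is the restriction of $\mathrm{cl}\,Z$. Step 3(b) thus finds exactly the $w\in R^n$ with a rigid first letter and $Z(w)\neq\emptyset$.

The rule in 3(c) is sound. Choose $u\in Z(w')$ for each edge $w\xrightarrow aw'$ that it uses. The sum of the terms $a.u$ lies in $\Gamma(Z)_w=Z(w)$.

For completeness, let $p\in Z(w)$ and use induction on the height of $p$. If $\tau(p)$ is rigid, step 3(b) finds $w$. Otherwise $p\in\Gamma(Z)_w$, and the witnesses in (G2) have smaller height. Their words are therefore in $W_n$, and the rule adds $w$.

Hence step 4 tests (C2). Correctness now follows from Lemma 12, Theorem 8 and Lemma 5.

Steps 1 and 2 make exponentially many satisfiability tests on formulae with closures of polynomial size, and rigidity is tested by Lemma 11(ii). Level $n$ takes time polynomial in $|R|^n$ and $|f|$. This gives the time bound.

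Finiteness of $[\![f]\!]$ is tested by Lemma 11(iii). The other claims in (i) and (ii) follow from the time bound and Theorem 8. For (iii), the sets $X_n$ and $X_n\setminus\{p\}$ are defined by $f\wedge h_1\wedge\dots\wedge h_n$ and by its conjunction with $\neg\chi_p$. So their values of $\rho$ are computable. □

## 4 Lower bounds

The constructions use clocks whose final reading is invisible until it is reached.

Let the alphabet consist of an action $a$ and a set of *propositions*. In this section, paths and successors refer to $a$-moves, and the *states* of a process are those on its paths. A process is *labelled* if each of its states has a successor and all their proposition moves lead to $\mathbf 0$. The *label* of a state is its set of enabled propositions. If labelled processes are $\sim_{k+1}$-related, their paths of at most $k$ steps carry the same label sequences.

Fix $n\ge1$ and put $L=2^n$. Each label encodes an $n$-bit *number* and says whether the state is a *work state* or a *clock state*. A clock state carries no further information. For $i<L$, let $Y_i$ be the set of labelled processes with the following properties.

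(K1) Every path reaches a clock state. The successors of a clock state with number $j$ are clock states with number $j$ or $j+1$, without wrapping around.

(K2) On every path the number is eventually always $i$.

Let $\Omega_i$ be the clock state with number $i$ whose only successor is itself. In a member of $Y_i$, every clock state with number $i$ equals $\Omega_i$. Since processes are finite-state, all its paths reach $\Omega_i$ within a bounded number of steps.

Write $\mathrm{AG}\,g=\nu x.(g\wedge[a]x)$ and $\mathrm{AF}\,g=\mu x.(g\vee[a]x)$, and let $c_b$ say that bit $b$ of the number is $1$. Under (K1), condition (K2) holds for some $i$ iff
$$\bigwedge_{b<n}(\mathrm{AF\,AG}\,c_b\vee\mathrm{AF\,AG}\,\neg c_b)$$
holds. At *every* state of a member of $Y_i$, the formula $\mathrm{AF\,AG}\,c_b$ gives bit $b$ of $i$. Thus each $Y_i$, and also $\bigcup_iY_i$, is defined by a formula of size polynomial in $n$ and the alphabet.

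For $k_0,\dots,k_{i-1}\ge1$, let $C(k_0,\dots,k_{i-1})\in Y_i$ be the single path with $k_j$ clock states numbered $j$, for $j=0,\dots,i-1$, followed by $\Omega_i$. In particular $C()=\Omega_0$. For $i<L-1$ we have
$$\lim_{k\to\infty}C(k_0,\dots,k_{i-1},k)=C(k_0,\dots,k_{i-1}).\tag2$$

**Lemma 15** *Each $Y_i$ is discrete. If $X\subseteq\bigcup_iY_i$, then $\rho(X)\le L-1$, and every member of $X^{(L-1)}$ lies in $\mathrm{cl}(X\cap Y_i)$ for all $i<L$.*

**Proof.** Suppose that all $k$-step paths of $p\in Y_i$ end in $\Omega_i$, and let $q\in Y_i$ satisfy $q\sim_{k+1}p$. We show that $q=p$ by induction on $k$. The labels agree. If $k=0$, this forces $q=\Omega_i=p$. If $k>0$, matched successors are equal by the induction hypothesis. So $Y_i$ is discrete.

A member of $Y_j$ sufficiently close to $p\in Y_i$ contains a clock state numbered $i$, and hence $j\ge i$. With discreteness, $Y_i\cap D(Y_j)\ne\emptyset$ implies $j>i$. By induction,
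$$X^{(r)}\subseteq\bigcup_{i\le L-1-r}Y_i.$$
In particular $X^{(L)}=\emptyset$ and $X^{(L-1)}\subseteq Y_0$. Moreover, for $r>0$, each member of $X^{(r)}\cap Y_{L-1-r}$ is a limit of members of $X^{(r-1)}\cap Y_{L-r}$. Iterating this proves the last claim. □

By (2), the polynomial-size formula defining $\bigcup_iY_i$ thus requires exactly $2^n-1$ revisions.

**Theorem 16** *For every $m\ge2$ there are an alphabet and a μ-calculus definable set $X$ of width $m$ with $\mathrm{mc}(X)=\binom m{\lfloor m/2\rfloor}-1$.*

**Proof.** Take $n=m$. List the subsets of $\{1,\dots,m\}$ of size $\lfloor m/2\rfloor$ as $S_0,\dots,S_{N-1}$. Choose $U_1,\dots,U_m$ so that a move $(a,u)$ with $u\in Y_i$ and $i<N$ belongs to $U_j$ iff $j\in S_i$, while every other move belongs to all $U_j$. Let $X$ consist of the processes whose type has size $\lfloor m/2\rfloor$. This set is definable.

The set $P_{S_i}$ consists of the nonempty sums of terms $a.u$ with $u\in Y_i$. It is discrete because $Y_i$ is. So $\mathrm{mc}(X)<N$ by Theorem 8. By (2), the processes $a.C(k_0,\dots,k_{i-1})$ with $i<N$ show that $X^{(N-1)}\ne\emptyset$. □

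**Theorem 17**

(i) *Finiteness of $[\![f]\!]$, finiteness of $\mathrm{mc}(f)$, and $\mathrm{mc}(f)\le r$ for unary $r$ are EXPTIME-complete.*

(ii) *For binary $r$, the problem $\mathrm{mc}(f)\le r$ is 2EXPTIME-complete. It remains hard when $\mathrm{mc}(f)$ is promised to be finite.*

**Proof.** The upper bounds are given by Theorem 14.

(i) Given $g$, let $f=\langle a\rangle g$. If $g$ is unsatisfiable, then $[\![f]\!]=\emptyset$ and $\mathrm{mc}(f)=0$. Otherwise take $p\models f$. The process $p+a^\omega$ is an accumulation point of the processes $p+a^\omega+a^k.\mathbf 0$, and all of them satisfy $f$. Since $[\![f]\!]$ is a single type class of width 1, Theorem 8 gives $\mathrm{mc}(f)=\infty$. In particular $[\![f]\!]$ is infinite. Now apply Proposition 2.

(ii) We code computations by trees in the usual way [14]. The additional idea is that a process in $Y_i$ is required to be correct only at tape cell $i$. A point of rank $L-1$ must then be correct at all cells.

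By [4], some 2EXPTIME-complete language is accepted by an alternating machine that uses $L=2^n$ cells on input $x$, with $n$ polynomial in $|x|$. We may assume that all computations halt and that each non-halting configuration has successors in two *directions*, $0$ and $1$.

Write configurations as words of length $L$, with the control state attached to the scanned symbol. The *window* at position $i$ consists of the symbols at $i-1,i,i+1$, padded by blanks at the ends. The symbol at position $i$ of the successor in direction $d$ is a function $\mathrm{next}_d$ of this window. Extend $\mathrm{next}_d$ arbitrarily to all triples of symbols.

Let each work state carry, besides its number, a window, a direction and a *kind*: existential, universal or accepting. The formula $f_x$ says that the process lies in $Y_i$ for some $i$ and satisfies the following conditions.

(M1) The root is a work state numbered $0$. The successors of a work state numbered $j<L-1$ are work states numbered $j+1$, with the same direction and kind and a correctly overlapping window. Windows at the two ends are padded correctly. Thus a path passes through *blocks* of $L$ work states, each spelling a word by its central symbols. On every path, the first block spells the initial configuration.

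(M2) If the central symbol of a work state contains a control state, that control state has the indicated kind. In particular it is not rejecting. At a work state numbered $L-1$ of accepting kind, all successors are clock states. For the other kinds, all successors are work states numbered $0$. For the universal kind, both directions occur among them.

(M3) Call a work state *marked* if its number is $i$. If a marked state has window $z$, then on every path the next marked state, if there is one, has central symbol $\mathrm{next}_d(z)$, where $d$ is the direction of that later state.

Conditions (M1) and (M2) are local, except for the initial configuration, which consists of $x$ followed by blanks. They have formulae of polynomial size. Marking is expressed by
$$\mathit{mark}=\mathit{work}\wedge\bigwedge_{b<n}(c_b\leftrightarrow\mathrm{AF\,AG}\,c_b).$$
Let $\mathit{win}_z$ say that the window is $z$, and let $\mathit{ok}_z$ say that the central symbol is $\mathrm{next}_d(z)$ for the current direction $d$. Then (M3) is
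$$\mathrm{AG}\bigwedge_z\Bigl(\mathit{mark}\wedge\mathit{win}_z\to[a]\,\nu y.\bigl((\mathit{mark}\wedge\mathit{ok}_z)\vee(\neg\mathit{mark}\wedge[a]y)\bigr)\Bigr).$$
So $f_x$ is computable in polynomial time. Put $X=[\![f_x]\!]$. By Lemmas 15 and 5, $\mathrm{mc}(f_x)\le L-1$. We claim that $X^{(L-1)}\ne\emptyset$ iff $x$ is accepted.

Suppose that $x$ is accepted. Write a finite accepting computation tree as a tree of blocks, and attach $C(k_0,\dots,k_{i-1})$ after every accepting block. The resulting process lies in $X\cap Y_i$. By (2) and downward induction on $i$, it lies in $X^{(L-1-i)}$. Taking $i=0$ proves one direction.

Conversely, let $p\in X^{(L-1)}$. The work parts of its paths have bounded length. By Lemma 15, for every $i$, each label sequence on such a work part also occurs in some member of $X\cap Y_i$. Condition (M3) for that member shows that position $i$ is updated correctly from each block to the next. This holds for all $i$, so the blocks along every path of $p$ spell a computation on $x$.

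Now use backward induction on finite paths from the root that end at the end of a block. By (M2), the last configuration on such a path is in one of three cases:

- it is an accepting halting configuration;
- it is existential, and the path extends by another block;
- it is universal, and the path extends by blocks in both directions.

In each case that configuration leads to acceptance, by the induction hypothesis in the last two. Hence so does the initial configuration, which proves the claim.

Therefore $x$ is rejected iff $\mathrm{mc}(f_x)\le2^n-2$. Since 2EXPTIME is closed under complement, the problem is 2EXPTIME-hard. □

## 5 Conclusion

This paper has classified the cost of identifying a finite-state model of a μ-calculus specification from facts without greatest fixed points. Closure of types under nondeterministic choice excludes every transfinite optimal bound. When a finite bound exists, a computable synthesizer attains it. For guarded specifications, its existence is EXPTIME-complete, while comparing its value with a binary integer is 2EXPTIME-complete. Example 9 shows that deterministic targets behave differently, and we leave open which ordinals occur for them.
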